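# A short proof of the error estimates for the extended Ritz method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The estimates of Kůrková and Sanguineti for approximate optimization over variable-basis functions are given a short, self-contained proof with unchanged constants. The proof rests on the fact that in a Hilbert space $\|x-v\|^2-\|v\|^2$ is an affine function of $v$. The resulting inequality is applied $n$ times, and the approximant obtained is made admissible by a scaling fixed in advance. The Maurey–Jones–Barron theorem is not assumed, and no sampling or representation by convex combinations is needed. Changing one inequality gives the estimates in $\mathcal L_p$-spaces.

**Key words.** extended Ritz method, variable-basis approximation, rates of convergence, variation norm, convex constraints

**AMS subject classifications.** 49M15, 41A25, 41A29

## 1. Introduction

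Optimization problems whose unknown is a function of many variables can seldom be solved exactly, so one searches among functions described by finitely many parameters. The Ritz method uses the span of $n$ functions chosen beforehand. The *extended Ritz method* of Zoppoli, Sanguineti, and Parisini [15] also optimizes over the choice of these $n$ functions from a set $G$, such as a family of neural-network units.

Kůrková and Sanguineti [10, Theorem 4.2] bounded the error of this method for closed convex admissible sets having zero as an interior point. Their bound is the modulus of continuity of the functional, evaluated at an explicit multiple of $n^{-1/2}$. The proof has three stages. The theorem of Maurey [11], Jones [8], and Barron [1] supplies an unconstrained approximant, up to an extra error $\varepsilon$. A lemma extending one of Tjuhtin [14] moves it into the admissible set. Finally, $\varepsilon$ is sent to zero inside the modulus of continuity.

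We know of no other proof of the constrained theorem, but its first stage has several. The usual short one is Maurey's sampling argument; see [13] for a recent account and a sharp finite-dimensional version. A folklore greedy argument, connected with the work of Starr [12] and Cassels [3], is recalled by Ivanov [7, Section 3]. It bounds the error by the largest distance from the target to the approximating elements, and so misses the constant required here. Substituting either argument into [10] leaves the other two stages in place.

Here all three stages are replaced by one short computation, displays (4.1)–(4.4) below. Its ingredients have precedents. Adding one basis element at a time is the scheme of [8, 1]. Comparing an arbitrary target with a second element of finite variation is familiar from greedy approximation [2]. Radial scaling occurs in [14, 10], and shrinking a convex set by a fixed factor to make room for a perturbation is a standard device (see, e.g., [6]). The contribution is the way these steps are carried out and combined.

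Section 2 fixes the terminology from optimization, and Section 3 that of variable-basis approximation. Section 4 proves the estimates. Section 5 compares the proof with the earlier ones. The Appendix contains the one additional inequality needed for $\mathcal L_p$-spaces.

## 2. Preliminaries

Let $(X,\|\cdot\|)$ be a real normed linear space. We write $B_r(g)$ for the closed ball of radius $r$ about $g$, and $\|g-A\|$ for the distance from $g$ to a set $A$.

The problem of minimizing $\Phi:X\to(-\infty,+\infty]$ over $M\subseteq X$ is denoted by $(M,\Phi)$. Its minimum points form the set $\operatorname{argmin}(M,\Phi)$, and
$$\operatorname{argmin}_\varepsilon(M,\Phi)=\{h\in M:\Phi(h)<\inf\nolimits_M\Phi+\varepsilon\}.$$
At a minimum point $g^o$ with $\Phi(g^o)<\infty$, the *modulus of continuity* and the *modulus of Tikhonov well-posedness* are
$$\alpha(t)=\sup_{h\in M,\ \|h-g^o\|\le t}|\Phi(h)-\Phi(g^o)|,\qquad
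\xi(t)=\inf_{h\in M,\ \|h-g^o\|=t}\Phi(h)-\Phi(g^o).$$
Continuity at $g^o$ is used only in the form $\alpha(t)\to0$ as $t\to0$. Taking the supremum over $M$ rather than $X$ can only strengthen the estimates.¹

The functional $\Phi$ is *uniformly convex* on a convex set $M$ with *modulus of convexity* $\delta$ if $\delta(0)=0$, $\delta(t)>0$ for $t>0$, and
$$\Phi(\lambda h+(1-\lambda)g)\le\lambda\Phi(h)+(1-\lambda)\Phi(g)-\lambda(1-\lambda)\delta(\|h-g\|)$$
for all $h,g\in M$ and $\lambda\in(0,1)$.

The *Minkowski functional* of $M$ is the positively homogeneous functional $p_M(f)=\inf\{\lambda>0:f\in\lambda M\}$. Suppose that $M$ is closed, convex, and contains $B_r(0)$ for some $r>0$. Then $p_M\le\|\cdot\|/r$, and $p_M$ is subadditive because $\lambda M+\mu M=(\lambda+\mu)M$ for $\lambda,\mu>0$. Also, $p_M(f)\le1$ means that $f/\lambda\in M$ for every $\lambda>1$. Hence
$$|p_M(f)-p_M(g)|\le\|f-g\|/r,\qquad M=\{f:p_M(f)\le1\}.\tag{2.1}$$

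Finally, if $\psi:X\to\mathbb R$ is continuous and concave (for instance, affine), then
$$\inf_{v\in V}\psi(v)\le\psi(g)\qquad\text{for every }g\in\operatorname{cl}\operatorname{conv}V,\tag{2.2}$$
because $\{\psi\ge\inf_V\psi\}$ is a closed convex set containing $V$.

¹ In [10] the supremum is written over the points where $\Phi$ is finite. Admissible points with $\Phi=+\infty$, if there are any, must be counted for the theorem to hold. For example, let $X=M=\mathbb R^2$, let $G$ be the standard basis, and let $g^o=(1,1)$. Put $\Phi=0$ on $B_{1/2}(g^o)$, $\Phi(3,0)=1$, and $\Phi=+\infty$ elsewhere. If infinite values were ignored, Theorem 4.2 (i) with $n=1$ and $c=0$ would read $1\le0$.

## 3. Variable-basis functions and the variation norm

Let $G\subseteq X$ be nonempty and bounded, and put $s_G=\sup_{u\in G}\|u\|$. The *variable-basis functions of degree $n$* are the elements of
$$\operatorname{span}_nG=\Big\{\sum_{i=1}^nw_iu_i:\ w_i\in\mathbb R,\ u_i\in G\Big\},\qquad \operatorname{span}_0G=\{0\}.$$
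These sets are closed under multiplication by scalars. The extended Ritz method approximates $(M,\Phi)$ by the problems $(M\cap\operatorname{span}_nG,\Phi)$.

The *$G$-variation* $\|\cdot\|_G$, introduced by Kůrková [9], is the Minkowski functional of $\operatorname{cl}\operatorname{conv}(G\cup-G)$. When $\|g\|_G<\infty$, put
$$V=\{\pm\|g\|_G\,u:u\in G\},\qquad b=s_G\|g\|_G.$$
Then
$$g\in\operatorname{cl}\operatorname{conv}V\subseteq B_b(0).\tag{3.1}$$
Indeed, if $\|g\|_G>0$, the infimum defining it is attained by closedness, and if $\|g\|_G=0$, then $g=0$ by boundedness.

The rates are expressed through
$$\rho_n(g)=\sqrt{\frac{(s_G\|g\|_G)^2-\|g\|^2}{n}},$$
with $\rho_n(g)=\infty$ when $\|g\|_G=\infty$.

## 4. Rates of approximate optimization

The following lemma contains the whole approximation argument.

**Lemma 4.1.** *Let $X$ be a Hilbert space, $G\subseteq X$ nonempty and bounded, $M\subseteq X$ closed and convex with $0\in\operatorname{int}M$, and $c$ a Lipschitz constant of $p_M$. Let $g\in M$, $n\ge1$, and let $\rho\ge\rho_n(g)$ be a positive real number. Then some $h\in M\cap\operatorname{span}_nG$ satisfies*
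$$\|h-g\|<(1+c\|g\|)\rho .$$

*Proof.* Take $V$ and $b$ as in (3.1), so that $b^2-\|g\|^2\le n\rho^2$. For each $x\in X$, the function $v\mapsto\|x-v\|^2-\|v\|^2$ is continuous and affine. Thus (2.2) gives
$$\inf_{v\in V}\|x-v\|^2\le\|x-g\|^2+b^2-\|g\|^2.\tag{4.1}$$
For $z\in X$ and $k\ge1$, put $x=z-y$ and take the infimum over $y\in\operatorname{span}_{k-1}G$. As $y+v\in\operatorname{span}_kG$, we get
$$\|z-\operatorname{span}_kG\|^2\le\|(z-g)-\operatorname{span}_{k-1}G\|^2+n\rho^2.\tag{4.2}$$
Choose $t>n$ so close to $n$ that $(t-n)\|g\|^2<(t+n)\rho^2$. Applying (4.2) $n$ times, starting from $z=tg$, gives
$$\|tg-\operatorname{span}_nG\|^2\le(t-n)^2\|g\|^2+n^2\rho^2<t^2\rho^2.\tag{4.3}$$
Scaling by $1/t$, we find $f\in\operatorname{span}_nG$ with $\|f-g\|<\rho$. Then $p_M(f)\le p_M(g)+c\rho\le1+c\rho$. So $h=f/(1+c\rho)$ lies in $M\cap\operatorname{span}_nG$ by (2.1), and
$$\|h-g\|=\frac{\|f-g-c\rho g\|}{1+c\rho}<(1+c\|g\|)\rho.\qquad\square\tag{4.4}$$

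We now obtain the main theorem of [10].

**Theorem 4.2** (Kůrková and Sanguineti). *Let $X$ be a Hilbert space, $G\subseteq X$ nonempty and bounded, and $M\subseteq X$ closed and convex with $0\in\operatorname{int}M$. Let $\Phi:X\to(-\infty,+\infty]$ be finite and continuous at $g^o\in\operatorname{argmin}(M,\Phi)$, with modulus of continuity $\alpha$. For $n\ge1$, let $\varepsilon_n>0$ and $g_n\in\operatorname{argmin}_{\varepsilon_n}(M\cap\operatorname{span}_nG,\Phi)$. Then $p_M$ is Lipschitz on $X$. If $c$ is any Lipschitz constant of $p_M$ and*
$$A_n=\alpha\left((1+c\|g^o\|)\sqrt{\frac{(s_G\|g^o\|_G)^2-\|g^o\|^2}{n}}\right),$$
*then for every $n\ge1$:*

*(i) $\displaystyle\inf_{h\in M\cap\operatorname{span}_nG}\Phi(h)-\Phi(g^o)\le A_n$;*

*(ii) $\Phi(g_n)-\Phi(g^o)\le A_n+\varepsilon_n$, and if $\|g^o\|_G<\infty$ and $\varepsilon_n\to0$, then $\{g_n\}$ is $\Phi$-minimizing over $M$, that is, $\Phi(g_n)\to\Phi(g^o)$;*

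*(iii) $\xi(\|g_n-g^o\|)\le A_n+\varepsilon_n$, where $\xi$ is the modulus of Tikhonov well-posedness of $(M,\Phi)$ at $g^o$;*

*(iv) $\delta(\|g_n-g^o\|)\le A_n+\varepsilon_n$, if $\Phi$ is uniformly convex on $M$ with modulus of convexity $\delta$.*

*Proof.* The Lipschitz property is in (2.1).

(i) If $0<\rho_n(g^o)<\infty$, Lemma 4.1 with $\rho=\rho_n(g^o)$ gives $h\in M\cap\operatorname{span}_nG$ with $\Phi(h)-\Phi(g^o)\le A_n$. If $\rho_n(g^o)=\infty$, take $h=0$. If $\rho_n(g^o)=0$, the lemma gives points of $M\cap\operatorname{span}_nG$ arbitrarily close to $g^o$, so the left-hand side is zero by continuity.

(ii) The inequality follows from (i) and the choice of $g_n$. If $\|g^o\|_G<\infty$, then $\rho_n(g^o)\to0$, and hence $A_n\to0$.

(iii) By definition, $\xi(\|g_n-g^o\|)\le\Phi(g_n)-\Phi(g^o)$. Apply (ii).

(iv) For $\lambda\in(0,1)$, minimality of $g^o$ and uniform convexity give
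$$0\le\frac{\Phi(\lambda g_n+(1-\lambda)g^o)-\Phi(g^o)}{\lambda}\le\Phi(g_n)-\Phi(g^o)-(1-\lambda)\,\delta(\|g_n-g^o\|).$$
Let $\lambda\to0$ and apply (ii). $\square$

The inner product was used only in (4.1). Replacing that inequality yields the companion result [10, Theorem 4.3].

**Theorem 4.3.** *Let $1<p<\infty$, $q=p/(p-1)$, $\bar p=\min(p,q)$, and $\bar q=\max(p,q)$. Theorem 4.2 holds for $X=\mathcal L_p(\Omega)$ with*
$$A_n=\alpha\left((1+c\|g^o\|)\,\frac{2^{1/\bar p}s_G\|g^o\|_G}{n^{1/\bar q}}\right).$$

*Proof.* Put $a=\bar p$ and redefine $\rho_n(g)=2^{1/a}b/n^{1/\bar q}$ for $\|g\|_G<\infty$. Then $\rho\ge\rho_n(g)$ means $2b^a\le n^{a-1}\rho^a$. With Proposition A.1 in place of (4.1), inequality (4.2) holds with exponent $a$ and last term $n^{a-1}\rho^a$. So (4.3) becomes
$$\|tg-\operatorname{span}_nG\|^a\le(t-n)^a\|g\|^a+n^a\rho^a<t^a\rho^a.$$
The strict inequality holds for $t>n$ close to $n$, because $a>1$ implies $(t-n)^a/(t^a-n^a)\to0$. The rest of the proofs of Lemma 4.1 and Theorem 4.2 is unchanged. $\square$

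## 5. Discussion

The shortest earlier route to Theorem 4.2 known to us is the proof in [10] with its appendix replaced by Maurey's argument. The present proof saves work at each of its three stages.

First, sampling requires one to approximate the target by a finite convex combination, turn its coefficients into a probability distribution, compute the variance of an average of independent copies, and return to the closure. Inequality (4.1) holds directly on the closed convex hull. It already carries the constant $b^2-\|g\|^2$ and only has to be repeated.

Second, the correction in [10, Lemma 4.1] separates admissible from inadmissible approximants, multiplies the latter by $p_M(g)/p_M(f)$, and estimates the effect of this ratio. The single factor $1/(1+c\rho)$ works for every $f\in B_\rho(g)$.

Third, sending $\varepsilon$ to zero inside $\alpha$ yields the right-hand limit $\alpha(R+)$, where $R=(1+c\|g^o\|)\rho_n(g^o)$. The theorem asserts the bound $\alpha(R)$, and its hypotheses allow the two to differ. The earlier route therefore needs a further argument, while the strict inequality in (4.3) removes the issue. To see what is at stake, let $0<R<\infty$, and let $\Phi$ be $0$ on $B_R(g^o)$ and $1$ elsewhere. Statement (i) then says that $M\cap\operatorname{span}_nG$ actually meets $B_R(g^o)$, which is more than the distance bound $\|g^o-M\cap\operatorname{span}_nG\|\le R$.

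In $\mathcal L_p$, the use of Clarkson's inequalities goes back to Donahue, Gurvits, Darken, and Sontag (see [5]). The version of their argument in [10, Appendix A] uses peak functionals and a ball of radius $2s_G\|g\|_G$ about the target, so as written it gives twice the stated constant. Proposition A.1 measures the elements of $V$ from the origin and gives the stated constant itself.

## Appendix A

This appendix is needed only for Theorem 4.3. We use the following inequalities of Clarkson [4], valid for all $x,v\in\mathcal L_p(\Omega)$ with $q=p/(p-1)$:
$$\|x+v\|^p+\|x-v\|^p\le\begin{cases}2(\|x\|^p+\|v\|^p),&1<p\le2,\\[2pt] 2(\|x\|^q+\|v\|^q)^{p-1},&2\le p<\infty.\end{cases}$$
With $a=\min(p,q)$, they imply
$$\|x+v\|^a+\|x-v\|^a\le2\|x\|^a+2\|v\|^a.\tag{A.1}$$
For $p\le2$ this is the first inequality. For $p\ge2$, combine the second with the power-mean inequality $(r^q+s^q)/2\le((r^p+s^p)/2)^{q/p}$ for $r,s\ge0$, and note that $(p-1)q/p=1$.

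**Proposition A.1.** *Let $1<p<\infty$, $a=\min(p,q)$, $V\subseteq B_b(0)\subseteq\mathcal L_p(\Omega)$, and $g\in\operatorname{cl}\operatorname{conv}V$. For every $x\in\mathcal L_p(\Omega)$,*
$$\inf_{v\in V}\|x-v\|^a\le\|x-g\|^a+2b^a.$$

*Proof.* By (A.1), every $v\in V$ satisfies $\|x-v\|^a\le2\|x\|^a-\|x+v\|^a+2b^a$. The right-hand side is continuous and concave in $v$, so (2.2) gives
$$\inf_{v\in V}\|x-v\|^a\le2\|x\|^a-\|x+g\|^a+2b^a.$$
Finally, $2\|x\|^a-\|x+g\|^a\le\|x-g\|^a$ by convexity of $\|\cdot\|^a$. $\square$
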